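# The square-root barrier for scheduling divisible workloads on heterogeneous systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beaumont, Legrand and Robert gave a periodic algorithm that processes a large divisible workload, on a one-port star with affine communication costs, in time $T^*+O(\sqrt{T^*})$, where $T^*$ is the optimal makespan. We show that the exponent $1/2$ is a complexity threshold. For every $\eta\in(0,1/2]$, estimating $T^*$ within $(T^*)^{1/2-\eta}$ is PSPACE-hard, even if this error is multiplied by a factor exponential in the size of the platform description. Polynomial space suffices to reach error 1. Here the number of workers is part of the input and all numbers are written in binary. Hardness holds with overlap for equal bandwidths, and without overlap for equal processor speeds. In particular, multi-round scheduling is not in NP unless NP = PSPACE. We also prove that single-round scheduling is strongly NP-hard with only two bandwidth values.

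**Keywords:** divisible loads, multi-round scheduling, additive approximation, PSPACE-hardness

## 1 Introduction

A divisible workload can be cut into independent chunks of any size. The model owes its popularity to its tractability [5]: once the sequence of messages from the master to the workers is fixed, a linear program gives the best chunk sizes. What remains is to choose that sequence.

Beaumont, Legrand and Robert [4] gave two answers for heterogeneous stars. For a single round, they order the workers by a simple key, provided that latencies vanish or that bandwidths are equal. For several rounds, they repeat one pattern and come within $O(\sqrt{T^*})$ of the optimal makespan. They leave open the problem that motivates their work, which is to find the best rounds, workers and chunk sizes. One might hope that a finer algorithm would reach the optimum, or at least reduce the order of the error.

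Our main result is that, unless P = PSPACE, no polynomial algorithm can even estimate the optimal makespan with an error of order $(T^*)^{1/2-\eta}$. Estimation at this accuracy is PSPACE-complete, for an arbitrary number of workers and binary input, both with and without overlap. The result concerns additive error and does not exclude good approximation ratios.

An instance has no precedence constraints, deadlines, memory limits or indivisible tasks, so all the discrete structure in the reduction must come from near-optimality. We use platforms where the resource selection rule of [4] exactly saturates the master. On these platforms, the coefficient of the square-root term is governed by an "energy", which measures the distance of a schedule from a periodic pattern. We choose the parameters so that schedules of low energy simulate a Turing machine.

Section 2 fixes the model and Section 3 discusses earlier work. Section 4 shows that the single-round problem is strongly NP-hard with two bandwidth values. Section 5 proves the main result, and Section 6 concludes.

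## 2 Models

We use the model of [4]. A platform $\mathcal P$ consists of a master and workers $P_1,\dots,P_p$ with positive rational parameters $g_i,G_i,w_i$. Its binary length is $|\mathcal P|$.

1. The master sends one message at a time.
2. A message carrying $\alpha\ge0$ units to $P_i$ consists of a *latency* of duration $g_i$, followed by a *transfer* of duration $\alpha G_i$.
3. After the message has ended, $P_i$ needs time $\alpha w_i$ to process the chunk.
4. *With overlap*, a worker may receive while it computes. *Without overlap*, a message to $P_i$ can start only when $P_i$ has processed its earlier chunks.

A single-round schedule sends at most one message to each worker. In a multi-round schedule the set of workers may change between rounds, so any finite sequence of messages is allowed. We write $T^*=T^*(W)$ for the optimal multi-round makespan for a total load $W$.

Let $\rho_i=G_i/w_i$ with overlap, and $\rho_i=G_i/(G_i+w_i)$ without. Ignoring latencies, this is the fraction of the master's time needed to keep $P_i$ busy. The steady-state throughput is
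$$\sigma=\max\Big\{\sum_i\beta_i:\ 0\le\beta_iG_i\le\rho_i,\ \sum_i\beta_iG_i\le1\Big\}.$$
We always have $T^*\ge W/\sigma$.

## 3 Related results

### 3.1 Single-round algorithms

The rules of [4] sort the workers by $G_i$ when there are no latencies, and by $g_iw_i$ when all $G_i$ are equal. See [3] for a survey. Legrand, Yang and Casanova [10] proved the problem with affine costs NP-complete by a reduction from 2-Partition. Yang, Casanova, Drozdowski, Lawenda and Legrand [14] give an NP-hardness proof and pseudo-polynomial algorithms for special cases. Weak NP-hardness leaves room for a general pseudo-polynomial algorithm or a fully polynomial approximation scheme. Theorem 1 excludes both, unless P = NP.

### 3.2 Multi-round algorithms

Put $g=\sum_i g_i$. The analysis in [4, Section 5], with period $\sqrt{W/\sigma}$, gives
$$W/\sigma\le T^*\le W/\sigma+O\big((1+g)\sqrt{W/\sigma}\big)\qquad\text{when } W/\sigma\ge4g^2. \tag{1}$$
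Other algorithms let the chunk sizes vary between rounds [13]. The strongest earlier hardness result that we know is NP-hardness [14]. It does not settle membership in NP, since a schedule may have exponentially many messages. Nor does it tell whether the exponent in (1) can be improved by a better estimate of $T^*$.

Several of our tools come from periodic scheduling. Orlin [11] showed that periodic versions of NP-complete problems are often PSPACE-complete, and Lemma 1 follows his idea. Square-root lower bounds related to Lemma 2 are classical in maintenance scheduling [1, 2]. In reversed time, our schedules become switched server systems, whose contraction properties were studied in [6].

Pinwheel scheduling was recently proved NP-hard [9] and then PSPACE-complete [7]. Those reductions use auxiliary periodic jobs to occupy unwanted slots, as our fillers do. Their problem has discrete slots and hard recurrence constraints, and neither is available here.

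## 4 Hardness of single-round scheduling

**Theorem 1.** *Deciding whether a load $W$ can be processed in a single round within time $T$ is strongly NP-hard, even if the $G_i$ take only two values. Unless P = NP, the single-round makespan has no fully polynomial approximation scheme.*

*Proof.* Take an instance $a_1,\dots,a_{3n}$ of 3-Partition [8], with sum $nB$ and $B/4<a_j<B/2$. Put
$$U=nB+n-1,\qquad T=10U^2,\qquad \beta=U^{-10},\qquad y_k=k(B+1).$$
By scaling, we may assume that $U$ is large. Worker $j$ has speed $v_j=1/w_j$, and there are two kinds of workers:

- $3n$ plain workers, with $v_j=g_j=a_j$ and $G_j=\beta^2$;
- markers $k=1,\dots,n-1$, with $v_k=1$, $G_k=\beta$ and $g_k=1+\beta(2y_k-U-1-T)$.

The speeds sum to $U$. A schedule with deadline $T$ that omits a worker processes at most $UT-10U^2$ units.

Now consider a schedule that uses all workers, with messages sent back to back. Let $C_j$ be the end of the message to $j$, and let $U_j$ be the total speed of the workers served up to and including $j$. Feasibility means that $\alpha_j=v_j(T-C_j)-z_j$ with $z_j\ge0$.

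The message to $j$ lasts $v_j+\lambda_j$, where $\lambda_j=O(\beta U^2)$. Hence $C_j=U_j+O(\beta U^3)$, and for every order one can achieve $z_j=0$ for all $j$. More precisely, $\lambda_j=O(\beta^2U^3)$ for a plain worker, while for a marker
$$\lambda_k=\beta(2y_k-U-1-U_k-z_k)+O(\beta^2U^3).$$
The load equals
$$UT-\sum_jv_jU_j-\sum_j\lambda_j(U-U_j+v_j)-\sum_jz_j .$$
We have $\sum_jv_jU_j=(U^2+\sum_jv_j^2)/2$ and
$$(2y_k-U-1-U_k)(U+1-U_k)=(U_k-y_k)^2-(U+1-y_k)^2.$$
So the load is
$$W_0-\beta\sum_k(U_k-y_k)^2-\sum_j(1-O(\beta U))z_j+O(\beta^2U^5),$$
where $W_0=UT-(U^2+\sum_j v_j^2)/2+\beta\sum_k(U+1-y_k)^2$.

An order with $U_k=y_k$ for all markers exists exactly when the 3-Partition instance is positive. Set $W=W_0-\beta/2$. In the positive case, $W$ units can be processed by time $T$. In the negative case, at most $W-\beta/4$ can. All numerators and denominators are polynomial in $U$, which proves strong NP-hardness.

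Finally, a schedule of makespan $T+\Delta$ can be made to finish by $T$: remove $v_j\Delta$ units from each chunk, and drop the workers left with nothing. This loses at most $U\Delta$ units. Negative instances therefore have makespan at least $T+\beta/(4U)$, an inverse-polynomial relative gap. □

## 5 Hardness of near-optimal multi-round scheduling

Fix a PSPACE-complete language and an input word. We first encode the word as a problem of repacking items, and then as a platform. Sections 5.3 to 5.5 show that the square-root term of $T^*(W)$ reveals whether the word is accepted.

### 5.1 A repacking problem

Consider items with positive integer sizes $s_1,\dots,s_m$. Write $s(A)$ for the size of a set $A$ of items, and $S$ for the total size. Given targets $S_0,S_1,S_2$, indexed modulo 3, a *play* is a sequence of sets $A_r$ with $s(A_r)=S_{h+r}$ for some fixed $h$. Put $D=m/3$. A step of a play is *perfect* if $|A_r\triangle A_{r+1}|=D$.

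**Lemma 1.** *In polynomial time one can compute sizes, distinct integer targets in $(0,S/2)$, and integers $a<D$ and $M$, such that:*

1. *every set of size $S_h$ has $a$ items, and every step of a play satisfies $D\le|A_r\triangle A_{r+1}|<2D$;*
2. *if the word is accepted, there is an infinite play, starting with target $S_0$, whose steps are all perfect;*
3. *if the word is rejected, no play has $M$ consecutive perfect steps.*

*Proof.* Take a deterministic polynomial-space machine for the language. Let it halt in fewer than $2^k$ steps, with $k$ polynomial, and then stay in its halting configuration.

Define a digraph on $n$-bit strings, each encoding a $k$-bit counter and a configuration. If the counter is below $2^k-1$, an arc increments it and advances the machine by one step. Otherwise there is an arc only if the configuration is accepting, and it leads to the initial configuration with counter 0. For an accepted word there is an infinite walk. For a rejected word there is no walk of $M=2^{k+1}$ arcs.

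The arc relation has a polynomial-size NAND circuit. A gate $o=\mathrm{NAND}(i,j)$ is expressed by $i+j+2o-o'=2$, with a new 0/1 variable $o'$. Thus $(x,y)$ is an arc exactly when a linear system $\mathcal E(x,y,z)$ has a 0/1 solution $z$. Let $n'$ be the total number of variables of $\mathcal E$.

For each $h$ modulo 3, create a group $V_h$ of $n$ variables and a copy $Z_h=(x_h,y_h,z_h)$ of the variables of $\mathcal E$. In *phase* $h$, the active groups are $V_h$, $V_{h+1}$ and $Z_h$. Each variable has a true item and a false item. Given a set of items, a variable has value 1 if its true item is selected, and 0 otherwise. Consider the following linear forms in the item indicators.

- For each variable, the number of its selected items. The target is 1 when the variable is active, and 0 otherwise.
- The left sides of $\mathcal E(Z_h)$. The targets are the right sides in phase $h$, and 0 in the other phases.
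- The coordinates of $V_h-x_h-y_{h-1}$. The target is always 0.
- The total number of selected items. The target is always $a=2n+n'$.

Combine these forms as digits in a base equal to 1000 times the sum of the absolute values of all coefficients and targets, with the last form most significant. This defines the $s_j$ and the $S_h$. We have $s(A)=S_h$ exactly when every form meets its target for phase $h$. Such a set encodes an arc from the value of $V_h$ to the value of $V_{h+1}$, and every arc is encoded by such a set.

There are $m=6(n+n')$ items, so $a<D$. All $s_j$ and all $S_h/a$ are within one percent of the leading power of the base. Hence the sizes are positive and $0<S_h<S/2$. The targets are distinct because their digits differ.

From phase $h$ to phase $h+1$, the $n+n'$ selected items of $V_h$ and $Z_h$ leave, and $n+n'$ items of $V_{h+2}$ and $Z_{h+1}$ enter. The symmetric difference therefore has between $D$ and $2a<2D$ elements. It has $D$ elements exactly when the two sets agree on $V_{h+1}$. So sequences of perfect steps correspond to walks. □

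### 5.2 The platform

Let $N$ be the least power of two exceeding $M$, $S$ and a sufficiently large absolute constant. From now on, $O(\cdot)$ hides an absolute constant, and $O_N(\cdot)$ hides a fixed power of $N$. Put
$$\Gamma=N^{-3},\qquad\varepsilon=N^{-10},\qquad K=N^{60},\qquad u=\frac{\varepsilon}{2K},$$
$$\lambda_h=\varepsilon(a+N^{-4}S_h),\qquad\lambda=\varepsilon(m+N^{-4}S).$$
The $\lambda_h$ are distinct, and $\lambda_h<\lambda/2\le N^{-9}$. Each worker has a nominal period $\tau_i$ and a nominal length $\ell_i$:

| Workers | Period $\tau_i$ | Length $\ell_i$ |
|---|---|---|
| two *clocks* | $1$ | $(1-\Gamma)/2$ |
| two *fillers* for each $\tau\in\{4,8,\dots,K\}$ | $\tau$ | $\Gamma$ |
| two *tags* for each $h\in\{0,1,2\}$ | $3K$ | $\Gamma-\lambda_h$ and $\Gamma-(\lambda-\lambda_h)$ |
| one worker for each *item* $j$ | $K$ | $\varepsilon(1+N^{-4}s_j)$ |

There are $p\le2N$ workers. Those other than the clocks are called *light*, and their lengths are multiples of $N^{-14}$. The *deficit* of a tag is $\Gamma-\ell_i$. A set $A$ of items has total length $\lambda_h$ exactly when $s(A)=S_h$.

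Set $\rho_i=\ell_i/\tau_i<1/2$. These ratios sum to $1-\Gamma$ over the clocks, to $\Gamma(1-2/K)$ over the fillers, and to $2\Gamma/K$ over the tags and items. Hence $\sum_i\rho_i=1$.

We treat both models together, with $\theta=0$ for overlap and $\theta=1$ for no overlap. Define
$$c_i=1-\theta\rho_i,\qquad b_i=\frac{2c_i-1+\rho_i}{2\rho_i}=\frac{1\pm\rho_i}{2\rho_i},\qquad\gamma_i=b_i\ell_i^2,\qquad\kappa=\sum_ib_i\rho_i\ell_i .$$
Then $1/5\le\kappa\le1$. Let $\gamma_{\max}=\max_i\gamma_i$. The platform has latencies $g_i=\gamma_i/c_i$, and
$$G_i=1,\ \ w_i=1/\rho_i\quad(\theta=0),\qquad\qquad G_i=\rho_i/c_i,\ \ w_i=1\quad(\theta=1).$$
In both cases $\rho_i$ has the meaning given in Section 2, and $\sigma=\sum_i\rho_i/G_i$. The platform can be written down in polynomial time. Its parameters and their inverses are $O_N(1)$.

### 5.3 Credits and energy

We measure time **backwards from the end of the schedule**. A message is then a transfer followed by its latency. Let $X_i(t)$ and $\Lambda_i(t)$ be the transfer time and latency time spent on $P_i$ during $[0,t]$. Let $I(t)$ be the master's idle time, and put $J(t)=\sum_ic_i\Lambda_i(t)$. Each message to $P_i$ adds $\gamma_i$ to $J$.

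The *credit* of $P_i$ and the total credit are
$$q_i(t)=\rho_i\big(t-\theta\Lambda_i(t)\big)-X_i(t),\qquad H(t)=\sum_iq_i(t)=I(t)+J(t).$$

Suppose that a transfer of duration $x$ to $P_i$ starts at $t$. During $[0,t]$, this worker must compute for $(X_i(t)+x)c_i/\rho_i$ time units. It is available for $t-\theta(X_i(t)+\Lambda_i(t))$ time units. Rearranging gives
$$c_ix\le q_i(t). \tag{2}$$
Since $c_i\ge1-\rho_i$, credits are never negative.

Conversely, if (2) is an equality for every message, the schedule is feasible. Indeed, each computation then exactly fills the time available to its worker since the start of its previous transfer, or since time 0.

For a schedule with load $W$ and length $T$, we have $W=\sum_iX_i(T)/G_i$, and therefore
$$\sigma T-W=\sum_i\frac{q_i(T)}{G_i}+\theta J(T). \tag{3}$$
Let $\omega=\min_i1/G_i$, which is attained by the clocks, and let $\mu=\sqrt{(\omega+\theta)^2-\theta^2}$.

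The next definition describes a rescaled part of a schedule, in which latencies are counted as a cost. A *trace* of length $L$ consists of finitely many non-overlapping transfers in $[0,L]$ and continuous functions $q_i\ge0$ such that:

- $q_i$ has slope $\rho_i-1$ during transfers to $P_i$, and slope $\rho_i$ elsewhere;
- $\sum_iq_i\le\kappa$, and every transfer satisfies (2).

Condition (2) survives the truncation of a transfer at either end, again because $c_i\ge1-\rho_i$. The time without any transfer equals the increase of $\sum_iq_i$, so it is at most 1.

A transfer of duration $x$ to $P_i$, starting at $t$, has *cost* $\gamma_i$. Its *slack*, *deviation* and *energy* are, respectively,
$$d=\frac{q_i(t)-c_ix}{\rho_i}\ge0,\qquad\xi=\frac{x-\ell_i}{\rho_i},\qquad b_i(x-\ell_i)^2+xd=\frac{1\pm\rho_i}{2}\,\rho_i\xi^2+xd .$$
For two consecutive transfers to $P_i$, starting at $t<t'$, we have $q_i(t')=q_i(t)+\rho_i(t'-t)-x$. Their *gap* is thus
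$$t'-t=\tau_i+\xi'+\theta(x-x')+d'-d. \tag{4}$$

**Lemma 2.** *A trace of length $L$ and total energy $E$ has cost at least $\kappa L+E-O_N(1)$. If $\sum_iq_i\equiv\kappa$, its cost is $\kappa L+E+O_N(1)$.*

*Proof.* The integral of $q_i$ over one of its transfers is
$$xq_i(t)-(1-\rho_i)x^2/2=\rho_i(b_ix^2+xd).$$
The derivative of $q_i^2/2$ is $\rho_iq_i-q_i$ during these transfers, and $\rho_iq_i$ elsewhere. Integrating gives
$$\int_0^Lq_i=\sum(b_ix^2+xd)+O(1/\rho_i), \tag{5}$$
where the sum runs over the transfers to $P_i$. Moreover, $\gamma_i+b_ix^2=b_i(x-\ell_i)^2+2b_i\ell_ix$ and $\sum x=\rho_iL+O(1)$. Summing over the workers,
$$\text{cost}+\int_0^L\sum_iq_i=2\kappa L+E+O_N(1).\qquad\square$$

We shall compare three energy rates $e_{\rm yes}<e_{\rm no}<e_0$:
$$e_{\rm yes}=\frac uK\Big(D+\frac1{4N}\Big),\qquad e_{\rm no}=\frac uK\Big(D+\frac1{3N}\Big),\qquad e_0=\frac uK\Big(D+\frac1{2N}\Big).$$

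### 5.4 Rejected words

**Lemma 3.** *Let $Q=N^{11}K$. If the word is rejected, every trace of length $L\ge4QK$ has energy at least $e_0(L-2Q)$.*

*Proof.* Suppose that some trace has less energy. We extract a play from it.

*Step 1: a block of low energy.* Let $E[\,\cdot\,]$ denote the energy of the transfers that start in an interval. Choose $t$ uniformly in $[Q,L-Q]$, and let $\iota$ be the time without transfer in $[t-Q,t+Q]$. The expectation of
$$\frac{E[t,t+N^3K]}{u}+\frac{E[t-Q,t+Q]}{2N^{12}u}+K\iota$$
is at most $N^3D+N^2/2+2\le N^4$. So we can fix $t$ with
$$E[t,t+N^3K]\le(N^3D+N^2/2+2)\,u\le N^4u, \tag{6}$$
$$E[t-Q,t+Q]\le N^6/K,\qquad\iota\le N^4/K. \tag{7}$$
Call $[t,t+N^3K]$ the *block*, and put $\delta=N^{-27}$.

By (7), every transfer starting in $[t-Q,t+Q]$ satisfies
$$|\xi|\le2N^3/\sqrt{K\rho_i}\le2N^8.$$
Hence $x=\ell_i+O(\delta)\ge\varepsilon/2$, and then $d=O(\delta)$. By (4), all gaps in this interval are at most $4K$. The gaps of the clocks are $1+O(\delta)$, and those of the fillers of period 4 are below 5.

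A transfer lasts at most 2. Since $q_i\le1$, worker $P_i$ never waits longer than $1/\rho_i\le N^{10}K$. So every worker starts a transfer in $[t-Q,t+Q]$ on each side of the block, and these gap bounds apply throughout the block.

*Step 2: slots.* A *slot* is an interval of the block between consecutive starts of the first clock. It has length $1+O(\delta)$. It contains exactly one transfer of the second clock: two would not fit, and none would create a gap above $1.4$.

The light transfers of a slot thus have total duration $\Gamma+O(\delta)$. There are $O(\Gamma/\varepsilon)=O(N^7)$ of them, so their nominal lengths sum to $\Gamma+O(N^{-20})$. These lengths and $\Gamma$ are multiples of $N^{-14}$. Therefore **the nominal lengths of the light transfers in each slot sum to exactly $\Gamma$**. In particular, a filler shares its slot with no other light transfer.

Let $\varphi$ be the total duration of the light transfers that precede the second clock in a slot. Both clocks have gaps $1+O(\delta)$, so $\varphi$ changes by $O(\delta)$ between adjacent slots. Among any six consecutive slots, one contains a filler, and there $\varphi$ is $0$ or $\Gamma+O(\delta)$. Hence either $\varphi=O(\delta)$ in all slots, or $\varphi=\Gamma+O(\delta)$ in all slots. Since transfers last at least $\varepsilon/2$, all light transfers lie on the same side of the second clock. They therefore start at the same offset within their slots, up to $O(\Gamma)$.

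Now sum (4) over $k\le4K$ gaps of the first clock. The terms in $x$ and $d$ telescope. By (6) and the Cauchy–Schwarz inequality, the deviations sum to $O(\sqrt{KN^4u})=O(\Gamma)$. Consequently,
$$\text{light transfers that are $k\le4K$ slots apart start $k+O(\Gamma)$ time units apart.} \tag{8}$$

*Step 3: fillers and tags.* These workers have $\rho_i\ge\Gamma/(4K)$, so (6) gives $\xi=O(N^{-3/2})$ in the block. By (4) and (8), each of them recurs exactly every $\tau_i$ slots.

Discard $5K$ slots at each end of the block, so that every worker appears before and after the remaining slots. There, the fillers occupy disjoint residue classes, with moduli dividing $K$ and total density $1-2/K$. They leave exactly two classes modulo $K$, which we call the two *sides*. Group the slots of these classes into *stages* $\{z+rK,\ z+rK+\zeta\}$, where $1\le\zeta\le K/2$. There are $N^3-O(1)$ complete stages.

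*Step 4: items.* For an item, (6) gives $\xi=O(N^2)$, so its consecutive transfers are $K+O(N^2)$ slots apart. It therefore appears exactly once in every stage. When it changes sides, (4) and (8) give $|\xi|\ge1-O(\Gamma)$. That transfer has energy at least $u(1-O(\Gamma))$.

Each slot of a stage contains exactly one tag, because all items together are shorter than $\Gamma$ and any two tags are longer. The two deficits in a stage sum to $\lambda$, so they are $\lambda_h$ and $\lambda-\lambda_h$ for some $h$. Tags recur every three stages, so $h$ runs through $0,1,2$ in one of the two cyclic orders.

Let $A_r$ be the set of items that accompany the tag of deficit $\lambda_h$ in stage $r$. Then $s(A_r)=S_h$. Read forwards or backwards, the sets $A_r$ form a play.

Between stages $r$ and $r+1$, the number of items that change sides is $|A_r\triangle A_{r+1}|$ or $m-|A_r\triangle A_{r+1}|$. By Lemma 1 it is at least $D$, and at least $D+1$ unless the step is perfect. Among any $N\ge M$ consecutive steps, one is not perfect. The block thus has energy at least
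$$u\,(1-O(\Gamma))\big(N^3D+N^2-O(N)\big)=u\big(N^3D+N^2-O(N)\big).$$
This contradicts (6). □

For an energy rate $e$, put $\Psi(e)=2\kappa(\kappa+e)W/\sigma$.

**Lemma 4.** *If the word is rejected, then $\sigma T^*(W)-W\ge\mu\sqrt{\Psi(e_{\rm no})}-O_N(1)$.*

*Proof.* By Lemmas 2 and 3, there is $L=O_N(1)$ such that every trace of length $L$ costs more than $\Delta+\gamma_{\max}$, where $\Delta=(\kappa+e_{\rm no})L$.

Take a schedule of length $T$ for the load $W$. Write $I=I(T)$, $H=H(T)$ and $n=\lfloor J(T)/\Delta\rfloor$. For $0\le k\le n$, let $t_k$ be the first time at which $J=k\Delta$, and let $t_{n+1}=T$. Put $h_k=I+(k+2)\Delta$. We claim that $t_{k+1}-t_k<Lh_k/\kappa$.

On $[t_k,t_{k+1}]$, consider the functions
$$q_i(t)+\theta\rho_i\big(\Lambda_i(t)-\Lambda_i(t_k)\big).$$
They have the slopes required of a trace, and they are at least $q_i(t)$. Their sum is at most $h_k$, because $\theta\rho_i\le c_i$. If the claim failed, scaling times and credits by $\kappa/h_k$ would yield a trace of length $L$. Every transfer of this trace, except possibly the last, has its latency inside $[t_k,t_{k+1}]$. Its cost would be at most $\Delta+\gamma_{\max}$, a contradiction.

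Summing over $k$,
$$\kappa(\kappa+e_{\rm no})T\le\Delta\sum_{k=0}^nh_k\le\frac{(H+3\Delta)^2-I^2}{2}.$$
Since $T\ge W/\sigma$, the number $H'=H+3\Delta$ satisfies $H'^2-I^2\ge\Psi(e_{\rm no})$. By (3),
$$\sigma T-W\ge(\omega+\theta)H'-\theta I-O_N(1).$$
The lemma now follows from
$$\big((\omega+\theta)H'-\theta I\big)^2-\mu^2(H'^2-I^2)=\big(\theta H'-(\omega+\theta)I\big)^2\ge0.\qquad\square$$

### 5.5 Accepted words

Let $A_0,A_1,\dots$ be the perfect play of Lemma 1. We define a *timetable* on the slots $[z,z+1)$, $z\ge0$, in which every transfer has its nominal length.

- The two fillers of period $\tau$ open the slots congruent to $\tau/2$ and $\tau/2+1$ modulo $\tau$. This leaves the classes 0 and 1 modulo $K$.
- With $h=r\bmod3$, slot $rK$ opens with the tag of deficit $\lambda_h$, followed by the items of $A_r$. Slot $rK+1$ opens with the tag of deficit $\lambda-\lambda_h$, followed by the other items.
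- Every slot ends with the first clock and then the second clock.

Every slot is exactly full, and all workers except the items are exactly periodic. The gap of an item is $K\pm1+O(\Gamma)$ if it changes sides, and $K+O(\Gamma)$ otherwise. Exactly $D$ items change sides at each stage.

Let $i_0,i_1,\dots$ be the resulting sequence of workers. We keep this sequence and adjust the durations so that (2) is always an equality. Such a transfer to $P_i$ maps the credit vector $y$ to
$$\Phi_iy=y+\frac{y_i}{c_i}(\rho-\mathbf 1_i),$$
where $\rho=(\rho_j)_j$ and $\mathbf 1_i$ is the $i$-th unit vector. The matrix $\Phi_i$ is nonnegative, and its columns sum to 1.

Cut the sequence into *frames* of $3K$ slots, numbered from 0. All norms below are $\ell_1$ norms.

**Lemma 5.** *Let $v_{k+1}=\Phi_{i_k}v_k+f_k$, where $v_0$ and all $f_k$ have coordinate sum zero. Suppose that $\sum\|f_k\|\le F$ over each frame. Then $\|v_k\|\le(17/18)^n\|v_0\|+19F$ throughout frame $n$.*

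*Proof.* Apply the matrices of one frame to a probability vector. Serving $P_j$ leaves at most $\rho_j$ in coordinate $j$, and any other step adds at most $2\rho_j$ to it.

Just before the last two steps, every light worker $P_j$ has been served in this frame, within the last $O(p\tau_j)$ steps. The light coordinates thus sum to $O(p^2\Gamma)\le1/2$, and the clocks hold at least $1/2$. Serving a clock passes at least a third of its coordinate to the other clock. After the last two steps, the first clock therefore holds at least $1/18$.

So the product matrix of a frame has a row whose entries are all at least $1/18$. Subtracting $1/18$ from each entry of this row does not change the action on zero-sum vectors, and leaves a matrix of norm $17/18$. Each $\Phi_i$ has norm 1, and the bound follows by summing a geometric series. □

**Lemma 6.** *There are nonnegative vectors $y_k$ of sum $\kappa$, with $y_{k+1}=\Phi_{i_k}y_k$, such that the durations $x_k=(y_k)_{i_k}/c_{i_k}$ satisfy, for all $j\le n$,*
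$$\sum_{j\le k<n}\gamma_{i_k}\le(\kappa+e_{\rm yes})\sum_{j\le k<n}x_k+O_N(1). \tag{9}$$

*Proof.* Let $\bar q_i$ have slope $\rho_i-1$ during the transfers to $P_i$ in the timetable, and slope $\rho_i$ elsewhere. Normalize it to equal $c_i\ell_i$ at the start of the first such transfer. That transfer ends by time $\tau_i$, so $\bar q_i(0)\ge0$. At every later start we have $\bar q_i=c_i\ell_i$, except for an error $O(u)$ when $P_i$ is an item.

The sum $\bar\kappa=\sum_i\bar q_i$ is constant. The calculation (5) does not use the sign of the slack. It shows that the long-run average of $\bar q_i$ is $b_i\rho_i\ell_i$, again up to $O(u)$ for items. Hence $\bar\kappa=\kappa+O(Nu)$.

Let $\bar y_k$ be the vector $(\kappa/\bar\kappa)\bar q$ at the start of transfer $k$. The difference $\bar y_{k+1}-\Phi_{i_k}\bar y_k$ has sum zero. It has norm $O(u)$ if $i_k$ is an item, and vanishes otherwise. Starting from $y_0=\bar y_0$, Lemma 5 gives
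$$\|y_k-\bar y_k\|=O(Nu),\qquad x_k=\ell_{i_k}+O(Nu).$$

Place these transfers back to back. Every finite stretch is a trace with zero slack and total credit $\kappa$. A gap of $P_i$ contains $O(N\tau_i)$ transfers, so it differs from the gap in the timetable by $O(N^2\tau_iu)$. Through (4), this bounds the deviation of every light transfer except the first of each worker. The energy per $K$ slots is then as follows.

- The clocks have $\xi=O(Nu)$. They contribute $O(KN^2u^2)=O(N^2\varepsilon u)$.
- A filler or tag has $\xi=O(N^2\tau_iu)$. It contributes $O\big((K/\tau_i)\rho_iN^4\tau_i^2u^2\big)=O(N\varepsilon u)$.
- An item has $\xi=\pm1+O(\Gamma)$ if it changes sides, and $\xi=O(\Gamma)$ otherwise. Its energy is $u(1+O(\Gamma))\xi^2$.

The total is $u(D+O(N^{-2}))$, and these $K$ slots now last $K(1+O(N^2u))$. Every stretch therefore has energy at most $e_{\rm yes}$ times its length, plus $O_N(1)$. Lemma 2 gives (9). □

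It remains to insert the latencies. They increase the total credit, so the pattern slowly dilates. With overlap, its period grows like the square root of the remaining time, as in the adaptive heuristic of [4].

**Lemma 7.** *If the word is accepted and $W\ge2$, then $\sigma T^*(W)-W\le\mu\sqrt{\Psi(e_{\rm yes})}+O_N(\log W)$.*

*Proof.* Write $\Psi=\Psi(e_{\rm yes})$. We build the schedule in reversed time.

*Main part.* The master idles for $H_0=\theta\sqrt\Psi/\mu$. It then serves $i_0,i_1,\dots$ without pause, with equality in (2). Let $q^{(k)}$ be the credit vector before message $k$. Its sum is $H_k=H_0+\sum_{j<k}\gamma_{i_j}$.

We have $q^{(k+1)}=\Phi_{i_k}q^{(k)}+\chi_k$, where the latency contributes a nonnegative vector $\chi_k$ of sum $\gamma_{i_k}$. Apply Lemma 5 to
$$v_k=q^{(k)}-(H_k/\kappa)\,y_k,\qquad f_k=\chi_k-(\gamma_{i_k}/\kappa)\,y_{k+1}.$$
It gives $\sum_{k<n}\|v_k\|=O_N(H_0+n)=O_N(H_n)$. So the time $T_n$ at which the first $n$ messages end satisfies
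$$\kappa T_n\ge\sum_{k<n}H_kx_k-O_N(H_n).$$
Expand $H_k$, exchange the two sums, and use (9):
$$\begin{aligned}(\kappa+e_{\rm yes})\sum_{k<n}H_kx_k&\ge H_0(H_n-H_0)+\sum_{j<n}\gamma_{i_j}(H_n-H_{j+1})-O_N(H_n)\\&=\tfrac12(H_n^2-H_0^2)-O_N(H_n).\end{aligned}$$
Thus
$$H_n^2-H_0^2\le2\kappa(\kappa+e_{\rm yes})T_n+O_N(H_n). \tag{10}$$

By (3) and (10), the load sent tends to infinity with $n$. Stop at the first $n$ for which it reaches $W$. The last message carries $O_N(H_n)$ units, so (3) gives $\sigma T_n\le W+O_N(H_n)$. Then (10) yields
$$H_n\le\sqrt{H_0^2+\Psi}+O_N(1)=\frac{\omega+\theta}{\mu}\sqrt\Psi+O_N(1). \tag{11}$$

*Emptying the light credits.* Let $Y$ be the total credit of the light workers. While $Y>4p\gamma_{\max}$, serve the light worker of largest credit, with equality in (2). The light ratios $\rho_i$ sum to $\Gamma$, so the transfer decreases $Y$ by at least $Y/(2p)$. The latency adds at most $\gamma_{\max}$. Each message thus multiplies $Y$ by at most $1-1/(4p)$.

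This takes $O_N(\log W)$ messages, which carry $O_N(\sqrt W)$ units in total. We obtain a feasible schedule of length $T'$ and load $W'$, with $W\le W'\le W+O_N(\sqrt W)$. All but $O_N(1)$ of its final credit belongs to the clocks. By (3) and (11),
$$\sigma T'-W'\le(\omega+\theta)H_n-\theta H_0+O_N(\log W)\le\mu\sqrt\Psi+O_N(\log W).$$

*Adjusting the load.* For a fixed sequence of messages, the constraints are linear in the sizes, the start times and the makespan. The same sequence with all messages empty can be executed in time $O_N(\sqrt W)$. Take the convex combination of the two schedules, with weight $W/W'$ on the first. It has load exactly $W$. Since $1-W/W'=O_N(1/\sqrt W)$, its makespan is at most $(W/W')T'+O_N(1)$, which gives the stated bound. □

### 5.6 The complexity threshold

We can now assemble the main result.

**Theorem 2.** *Fix $\eta\in(0,1/2]$ and a polynomial $\pi$ with nonnegative coefficients. Given a platform $\mathcal P$ and a load $W$ in binary, consider the problem of computing a rational $\widehat T$ such that*
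$$|\widehat T-T^*|\le2^{\pi(|\mathcal P|)}\,(1+T^*)^{1/2-\eta}. \tag{12}$$
*In both models, this problem is solvable in polynomial space and is PSPACE-hard. Hardness holds with overlap when all $G_i$ equal 1, and without overlap when all $w_i$ equal 1.*

*Proof. Hardness.* Put $\Theta(e)=\big(W+\mu\sqrt{\Psi(e)}\big)/\sigma$. By Lemmas 7 and 4,
$$T^*\le\Theta(e_{\rm yes})+O_N(\log W)\quad\text{if the word is accepted,}$$
$$T^*\ge\Theta(e_{\rm no})-O_N(1)\quad\text{if it is rejected.}$$
Since $e_{\rm no}-e_{\rm yes}=u/(12NK)$, the difference $\Theta(e_{\rm no})-\Theta(e_{\rm yes})$ is at least $\sqrt W/N^{O(1)}$.

Sending everything to one worker shows that $T^*=O_N(W)$. The error allowed in (12) is therefore $2^{\pi(|\mathcal P|)}O_N(W^{1/2-\eta})$. Both $\log N$ and $|\mathcal P|$ are polynomial in the length of the word. We can thus choose $W$ with polynomially many bits so that this error, and the two remainder terms above, are each below one tenth of the difference.

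Compute a rational $T_0$ that approximates the midpoint of $\Theta(e_{\rm yes})$ and $\Theta(e_{\rm no})$ within one tenth of the difference. The word is accepted if and only if $\widehat T\le T_0$.

*Polynomial space.* An optimal schedule has at most
$$n=\big\lceil(g_1+W(G_1+w_1))/\min_ig_i\big\rceil$$
messages. Round its chunk sizes up to multiples of $1/R$, where $R=\lceil n\max_i(G_i+w_i)\rceil$, and start every operation as early as possible. The makespan increases by at most 1. So the best makespan of such a rounded schedule with load at least $W$ lies in $[T^*,T^*+1]$.

A nondeterministic machine can guess a rounded schedule one message at a time. It stores only the number of messages, the load sent, and the times at which the master and the workers become free. These numbers have polynomially many bits. Savitch's theorem (NPSPACE = PSPACE) [12] and binary search complete the proof. □

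**Corollary 1.** *In both models, deciding whether $T^*(W)\le T$ is PSPACE-hard. This problem is not in NP unless NP = PSPACE.*

*Proof.* In the reduction, the word is accepted if and only if $T^*(W)\le T_0$. □

The load in the reduction may be taken large enough for (1) to apply. On these same instances, the closed form $W/\sigma$ estimates $T^*$ with exponent $1/2$.

## 6 Conclusion

The results mark the limits of both parts of [4].

- Unless P = PSPACE, no polynomial algorithm can return, for all platforms, a schedule together with a makespan bound that meets (12), however the schedule is encoded. In this sense, the exponent of the periodic algorithm is optimal.
- Unless NP = PSPACE, optimal multi-round schedules do not in general have polynomial-size descriptions whose feasibility and makespan can be checked in polynomial time.
- Unless P = NP, the single-round problem has no pseudo-polynomial algorithm once two bandwidth values are allowed.

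Our multi-round instances satisfy $\sum_i\rho_i=1$, have an unbounded number of workers, and use parameters of exponentially different magnitudes. We leave open the complexity for a fixed number of workers and for platforms written in unary. We also do not know whether the exact decision problem belongs to PSPACE.
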